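# Limits of efficiency for exact designs under a trigonometric time trend

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ equally spaced trials in which $v$ treatments are compared under a trigonometric time trend of degree $D$. Rosa and Harman obtained trend resistant exact designs for this model by repeating one sequence of treatments. We determine how far their construction can be improved, for contrast systems of rank $v-1$ and for Kiefer's criteria other than $E$-optimality. We allow at most $q$ trials per frequency, that is, $n\le q(D+1)$, and leave $n$ and $D$ otherwise free.

When an optimal treatment proportion is irrational and not a Liouville number, repetition loses at least a negative power of $q$ in efficiency. We construct resistant designs whose loss is at most $\exp(-2\sqrt{q\log q}+O(\sqrt q))$, and we prove a matching lower bound for almost all optimal proportions. In the non-Liouville irrational case, we also show that the smallest loss over all exact designs lies between $e^{-Cq\log q}$ and $Ce^{-cq}$. Hence, for large fixed $q$, the best long designs are not resistant. For rational optimal proportions with common denominator $l$, full efficiency by repetition takes $l$ trials per frequency. We show that for large $D$ this number can be replaced by the sum of the prime power factors of $l$, up to a factor depending on $v$ and the smallest proportion, and that this is nearly best possible.

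## 1 Introduction

Responses collected over a day or a year are often affected by a cyclic trend of unknown shape. Such a trend can be modelled by a trigonometric polynomial. A higher degree gives better protection against bias, but it makes it harder to order the treatments so that no information is lost.

The purpose of this paper is to quantify this trade-off. We ask how close an exact design can come to the approximate optimum when only a limited number of trials is available for each frequency of the trend.

Trend resistant run orders have mostly been studied for polynomial trends, combinatorially (e.g., Cox (1951), Coster and Cheng (1988)) or numerically (e.g., Atkinson and Donev (1996)). For general nuisance effects, Rosa and Harman (2015) showed that an approximate design is optimal if it is resistant and has the optimal treatment proportions. Their Proposition 4 turns this into exact designs for the trigonometric model: a word of length $l$ with the optimal proportions, repeated more than $D$ times, is optimal under a trend of degree $D$. This takes at least $l$ trials per frequency. Moreover, the optimal proportions that they derive for comparisons with controls are often irrational, so a word can only approximate them.

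We show that repetition is far from the best construction. By interleaving words of different lengths, one can approximate any positive proportions to within $\exp(-\sqrt{q\log q}+O(\sqrt q))$, with $q$ trials per frequency and exact resistance, provided that $n$ is a multiple of a suitable long period. For almost all proportions, no resistant design does better. For rational proportions, we nearly determine the number of trials per frequency needed for full efficiency at high degrees. Finally, for irrational non-Liouville proportions, we bound the efficiency of every exact design, resistant or not. This bound is sharp up to a factor $\log q$ in the exponent.

The closest mathematical results lie outside design theory. A finitely valued sequence with a spectral gap is periodic (Helson (1983)), and Borichev, Sodin and Weiss (2017) bounded its period in terms of the gap. In our setting, their cyclotomic argument gives the bound $\operatorname{lcm}(1,\dots,q)=e^{(1+o(1))q}$. We show that for treatment sequences the true maximum is $\exp(\sqrt{q\log q}+O(\sqrt q))$. The proof adapts the method by which Nisan and Szegedy (1994) bounded the number of variables of a Boolean function of low degree. Obtaining long periods from many short cycles is familiar from unary automata, see Chrobak (1986) and Okhotin (2012).

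Without resistance, the problem is close to one-bit quantization of a constant signal. Our construction in that case is the scheme of Güntürk (2003), adapted to several treatments; see also Deift, Güntürk and Krahmer (2011). The lower bounds of Calderbank and Daubechies (2002) and Krahmer and Ward (2012) concern the worst case over a class of band-limited signals. They rest on counting and say nothing about a given constant, for which we use an arithmetic argument.

The notation and the model are introduced below. Section 2 treats resistant designs, and Section 3 applies the results to comparisons with controls. Section 4 deals with arbitrary exact designs. All proofs are in the appendix.

### 1.1 Notation

We write $e_u$ for the $u$-th unit vector, $1_v$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. For real $\alpha$, let $\chi(\alpha)=\exp(2\pi\mathrm i\alpha)$, and let $\langle\alpha\rangle$ be the distance from $\alpha$ to $\mathbb Z$. The kernel $\mathcal K_j(\alpha)=j^{-1}\sum_{t=0}^{j-1}\chi(t\alpha)$ satisfies
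$$|\mathcal K_j(\alpha)|\le\min\{1,\,1/(2j\langle\alpha\rangle)\}.\tag{1}$$

A periodic function $f$ on $\mathbb Z$ has a unique finite expansion $f(t)=\sum_{\alpha\in\mathbb Q/\mathbb Z}\hat f(\alpha)\chi(\alpha t)$. The *order* of $\alpha$ is its reduced denominator. For real $q\ge1$, let $\mathcal F_q$ be the linear space of periodic functions whose non-zero coefficients all belong to frequencies of order at most $q$. It contains every function with a period at most $q$.

The letter $p$ always denotes a prime. For $l=\prod_{p\mid l}p^{a_p}$, put $S(l)=\sum_{p\mid l}p^{a_p}$. Landau's function $G(q)=\max\{l:S(l)\le q\}$ satisfies (see Massias, Nicolas and Robin (1988))
$$\log G(q)=\sqrt{q\log q}+O(\sqrt q).\tag{2}$$

A real number $\gamma$ has *type* $\kappa$ if, for some $c>0$, we have $|\gamma-a/b|\ge cb^{-\kappa}$ for all integers $a$ and $b\ge1$. Quadratic irrationals have type 2. The numbers of finite type are the irrational non-Liouville numbers. They include all algebraic irrationals and almost all reals.

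### 1.2 Statistical Model

At each time $t=1,\dots,n$ we apply one treatment $u(t)\in\{1,\dots,v\}$, where $v\ge2$, and observe
$$Y_t=\tau_{u(t)}+\theta_0+\sum_{a=1}^D\Big(\theta_{2a-1}\cos\frac{2\pi at}n+\theta_{2a}\sin\frac{2\pi at}n\Big)+\varepsilon_t .$$
The errors are independent with zero mean and a common variance, and $1\le D<n/2$. An *exact design* $\xi$ is the word $u(1)\dots u(n)$, which we extend periodically to $\mathbb Z$. Its *cost* is $n/(D+1)$, the number of trials per frequency. Put $x(t)=e_{u(t)}$, with coordinates $x_u(t)$. The vector of treatment proportions is $w=\hat x(0)$, and the frequencies of the trend are $\mathcal A=\{a/n:|a|\le D\}$.

We estimate a system of contrasts $Q^T\tau$ of rank $v-1$. We may assume that $Q$ has $v-1$ columns, because the positive eigenvalues of the covariance matrix depend on $Q$ only through $QQ^T$. The criterion is one of Kiefer's criteria
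$$\Phi(N)=\Phi_\nu(N)=\Big(\frac{\operatorname{tr}N^\nu}{v-1}\Big)^{1/\nu},\qquad-\infty<\nu\le0,$$
where $\Phi_0(N)=(\det N)^{1/(v-1)}$ and $\Phi(N)=0$ for singular $N$. The values $\nu=0$ and $\nu=-1$ give $D$- and $A$-optimality.

Let $w^*>0$ be the optimal treatment proportions in the model without trend. By Theorem 2 of Rosa and Harman (2015), the matrix $N^*=(Q^T\operatorname{diag}(w^*)^{-1}Q)^{-1}$ is the information matrix of an optimal approximate design under the trend too. If $N(\xi)$ is the information matrix per trial of $\xi$, the *loss* of $\xi$ is
$$\ell(\xi)=1-\Phi(N(\xi))/\Phi(N^*).$$
Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ may depend on $v$, $Q$ and $\Phi$, but not on $n$, $D$ or $q$.

## 2 Resistant Exact Designs

### 2.1 Preliminaries

An exact design is *resistant* if it uses every treatment and $\hat x(\alpha)=0$ for all $\alpha\in\mathcal A\setminus\{0\}$. For contrasts of rank $v-1$, this agrees with the definition of Rosa and Harman (2015), by their Proposition 3. Define
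$$\Delta(\xi)=\|w-w^*\|^2+\sum_{\alpha\in\mathcal A\setminus\{0\}}\|\hat x(\alpha)\|^2 .$$
The first term measures the error in the proportions, and the second the lack of resistance.

**Proposition 1.** *Every exact design satisfies $c\,\Delta(\xi)\le\ell(\xi)\le C\,\Delta(\xi)$.*

A periodic treatment sequence is a *$q$-sequence* if it uses every treatment and $x_u\in\mathcal F_q$ for all $u$. Such a sequence is not constant, so $q\ge2$.

**Proposition 2.** *(i) Every resistant design of cost at most $q$ is a $q$-sequence. (ii) If $n$ is a period of a $q$-sequence and $n>qD$, then its first $n$ terms form a resistant design.*

In particular, for an integer $q$, a $q$-sequence with period $L$ gives resistant designs of cost exactly $q$. It suffices to take any multiple $n$ of $2qL$ and $D=n/q-1$.

We construct $q$-sequences by *interleaving*. Choose finitely many disjoint residue classes. Along a class with modulus $m$, repeat a word of length at most $q/m$, and give treatment $v$ to all remaining times. For $u<v$, the function $x_u$ is a sum of functions with periods at most $q$, and $x_v=1-\sum_{u<v}x_u$. Thus we obtain a $q$-sequence whenever all treatments occur.

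### 2.2 Periods of Resistant Designs

A design of cost at most $q$ that repeats a word more than $D$ times has period at most $q$. The next theorem shows how much longer the period of a general resistant design can be.

**Theorem 1.** *The least period $L$ of a $q$-sequence satisfies*

*(i) $\sum_{p\mid L,\ p>\sqrt q}\,p\le q$,*

*(ii) $S(L)\le2q(\log_2q)^2$,*

*(iii) $\log L\le\sqrt{q\log q}+O(\sqrt q)$, with an absolute implied constant.*

*For every fixed $v$ and all large integers $q$, some $q$-sequence has $\log L\ge\sqrt{q\log q}-O(\sqrt q)$.*

Membership in $\mathcal F_q$ alone does not imply these bounds. For instance, the sum of the indicators of $d\mathbb Z$ over $d\le q$ lies in $\mathcal F_q$ and has least period $\operatorname{lcm}(1,\dots,q)$. The proof uses the fact that each $x_u$ takes only the values 0 and 1.

### 2.3 Rational Treatment Proportions

By Proposition 1, a design has zero loss if and only if it is resistant and $w=w^*$. Suppose that $w^*$ is rational with least common denominator $l$, and let $n^*(D)$ be the smallest size of a design with zero loss. Repetition gives $n^*(D)\le l(D+1)$.

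**Theorem 2.** *If $w^*$ is rational with least common denominator $l$, then for every $D\ge1$*
$$\frac{S(l)}{2(\log_2S(l))^2}\,(D+1)\ \le\ n^*(D)\ \le\ \frac{2(v-1)S(l)}{\min_uw^*_u}\,(D+l).$$
*If $l$ is squarefree, then also $n^*(D)\ge\big(1-O(1/\log S(l))\big)S(l)(D+1)$, with an absolute implied constant.*

Thus, when $D\ge l$ and the proportions are bounded away from zero, the product of the prime power factors of $l$ can be replaced by a constant multiple of their sum. For squarefree $l$, this is the exact order of magnitude. If $l$ is the product of all primes up to some bound, then $S(l)\sim(\log l)^2/(2\log\log l)$.

### 2.4 General Treatment Proportions

For an integer $q\ge v$, let $\ell_{\rm res}(q)$ be the infimum of the loss over all $n$ and $D$ and all resistant designs of cost at most $q$. Define $\ell_{\rm rep}(q)$ in the same way for designs that repeat a word more than $D$ times. The proportions of the latter designs have denominators at most $q$. Therefore, if some $w_u^*$ has type $\kappa$, Proposition 1 gives
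$$\ell_{\rm rep}(q)\ge cq^{-2\kappa}.\tag{3}$$
Our main result determines what general resistant designs achieve.

**Theorem 3.** *The following statements hold as $q\to\infty$.*

*(i) For any optimal proportions $w^*$,*
$$\ell_{\rm res}(q)\le\exp\big(-2\sqrt{q\log q}+O(\sqrt q)\big).$$

*(ii) There is a Lebesgue null set $\mathcal N\subset[0,1]$, independent of $v$, $Q$ and $\Phi$, such that if $w_u^*\notin\mathcal N$ for at least one $u$, then*
$$\ell_{\rm res}(q)=\exp\big(-2\sqrt{q\log q}+O(\sqrt q)\big).$$

*(iii) If some $w^*_u$ has type $\kappa$, then $\ell_{\rm res}(q)\ge\exp\big(-2\kappa\sqrt{q\log q}-O(\sqrt q)\big)$.*

The lower bounds apply to experiments of every size. The construction in (i) is asymptotic: it needs a large $q$, and $n$ must be a multiple of a period of size $\exp(\sqrt{q\log q}+O(\sqrt q))$. Nevertheless, interleaving is useful in small experiments too, as we show next.

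## 3 Examples

**Example 1.** Compare two treatments with a control, treatment 1, under $A$-optimality. Let $n=48$ and $D=5$, so that the cost is 8. For a resistant design, the sum of the variances is proportional to $2/w_1+1/w_2+1/w_3$, whose minimum over all proportions is $6+4\sqrt2$.

A word that uses all treatments and is repeated more than five times has length 3, 4, 6 or 8. For each of these lengths the best value is 12. It is attained, for instance, by the words $2113$ and $321$ from Example 1 of Rosa and Harman (2015). The loss is $0.0286$.

Now repeat $2113$ at the odd times and $321$ at the even times. This gives the 8-sequence with period
$$2312\ 1133\ 2211\ 1332\ 2113\ 1231 .$$
Two periods form a resistant design with $w=(10,7,7)^T/24$. Its value is $408/35$ and its loss is $2.5\times10^{-5}$, more than a thousand times smaller. ∎

**Example 2.** Compare $v-g$ treatments with $g$ controls, where $0<g<v/2$. By Theorem 6 of Rosa and Harman (2015), each control has optimal proportion $\gamma_\nu/g$, where $\gamma_\nu\in(0,1/2)$ solves
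$$(v-g-1)\gamma^{1-\nu}-(g-1)(1-\gamma)^{1-\nu}+2\gamma-1=0 .$$
The left-hand side has a positive derivative in $\gamma$, so $\gamma_\nu$ is real analytic in $\nu$. It is not constant, because $\gamma_0=g/v$ differs from $\gamma_{-1}=(\sqrt{g(v-g)}-g)/(v-2g)$. Under a non-constant analytic function, the preimage of a null set is null. Hence the sharp formula of Theorem 3(ii) holds for almost every $\nu<0$.

For $A$-optimality, suppose that $g(v-g)$ is not a square. Then $\gamma_{-1}/g$ has type 2, and
$$(2-o(1))\sqrt{q\log q}\ \le\ -\log\ell_{\rm res}(q)\ \le\ (4+o(1))\sqrt{q\log q}.$$
We have not determined the exact constant for this particular criterion. ∎

## 4 Efficient Exact Designs Without Resistance

A design can accept a small correlation with the trend in exchange for more accurate proportions. Let $\ell_{\rm all}(q)$ be the infimum of the loss over all $n$ and $D$ and all exact designs of cost at most $q$.

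**Theorem 4.** *(i) For all $n$ and $D$, there is an exact design with*
$$\ell(\xi)\le C\Big(e^{-cn/D}+\frac{(\log n)^2}{n}\Big).$$
*In particular, $\ell_{\rm all}(q)\le Ce^{-cq}$.*

*(ii) If some $w^*_u$ has finite type, then $\ell_{\rm all}(q)\ge e^{-Cq\log q}$ for all integers $q\ge2$.*

We do not know whether the factor $\log q$ in (ii) can be removed. Under the assumption of (ii), the efficiency of the best exact design stays bounded away from one whenever $n/D$ is bounded, however large $n$ is. Comparing Theorem 4(i) with Theorem 3(iii) gives a further consequence.

**Corollary 1.** *Suppose that some $w^*_u$ has finite type, and fix a sufficiently large integer $q$. If $n=q(D+1)$ and $D$ is sufficiently large, then resistant designs exist, but none of them is $\Phi$-optimal among the exact designs.*

Table 1 summarizes inequality (3) and Theorems 3 and 4 for the $A$-optimal problem of Example 2.

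| Class of designs | Least cost at which a loss of at most $\varepsilon$ is attainable |
|---|---|
| Repetition of one word | at least of order $\varepsilon^{-1/4}$ |
| Resistant designs | of order $\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$ |
| All exact designs | between orders $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$ |

*Table 1: Trials per frequency as $\varepsilon\to0$, for $A$-optimal comparison with $g<v/2$ controls when $g(v-g)$ is not a square. The size $n$ is unrestricted.*

## Appendix

**Proof of Proposition 1.** Let $M_\tau$ be the Schur complement of the trend block in the moment matrix. The functions $\chi(\alpha t)$, $\alpha\in\mathcal A$, form an orthonormal basis of the complexified trend space, so
$$M_\tau=\operatorname{diag}(w)-\sum_{\alpha\in\mathcal A}\hat x(\alpha)\overline{\hat x(\alpha)}^{\,T}.$$
Since $M_\tau1_v=0$, we have $N(\xi)=Q^+M_\tau(Q^+)^T$, where $Q^+=(Q^TQ)^{-1}Q^T$. Put $\psi(M)=\Phi(Q^+M(Q^+)^T)$ and $V(w)=\operatorname{diag}(w)-ww^T$. An approximate product design with proportions $w$ has Schur complement $V(w)$. Hence $w^*$ is an interior maximizer of $\psi(V(w))$ on the simplex.

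With $\delta=w-w^*$, we can write $M_\tau=V(w^*)+V'(\delta)-E$, where
$$V'(\delta)=\operatorname{diag}(\delta)-w^*\delta^T-\delta w^{*T},\qquad E=\delta\delta^T+\sum_{\alpha\in\mathcal A\setminus\{0\}}\hat x(\alpha)\overline{\hat x(\alpha)}^{\,T}.$$
The matrix $E$ is real and non-negative definite, $E1_v=0$, and $\operatorname{tr}E=\Delta(\xi)$.

By the optimality of $w^*$, the derivative of $\psi$ at $V(w^*)$ vanishes in the direction $V'(\delta)$. The gradient of $\Phi$ at $N^*$ is a positive multiple of $(N^*)^{\nu-1}$, and $Q^+$ is injective on the orthogonal complement of $1_v$. Therefore the derivative in the direction $E$ lies between $c\operatorname{tr}E$ and $C\operatorname{tr}E$. The lower bound now follows from the concavity of $\psi$.

For small $\Delta(\xi)$, the upper bound follows from Taylor's formula, because $V'(\delta)-E=O(\sqrt{\Delta(\xi)})$. Otherwise it follows from $\ell(\xi)\le1$. ∎

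**Proof of Proposition 2.** (i) Let $d\mid n$ and $d>q$. Then $n/d<D+1$, so $1/d\in\mathcal A\setminus\{0\}$. Thus the integer polynomial $\sum_{t=1}^nx_u(t)z^t$ vanishes at one primitive $d$-th root of unity. By the irreducibility of cyclotomic polynomials, it vanishes at all of them.

(ii) A non-zero frequency $\alpha$ of order at most $q$ has $\langle\alpha\rangle\ge1/q>D/n$, so it lies outside $\mathcal A$. ∎

The following lemma is a form of the BCH bound of coding theory.

**Lemma 1.** *A non-zero $f\in\mathcal F_m$ is non-zero on at least a fraction $1/m$ of each period.*

*Proof.* Let $L$ be a period. For $1\le a<L/m$, the order of $a/L$ exceeds $m$, so $\hat f(a/L)=0$. Suppose that $f$ has $s<L/m$ non-zero values in a period. The equations for $a=1,\dots,s$ then form a non-singular homogeneous Vandermonde system for these values, which is a contradiction. ∎

**Proof of Theorem 1.** The least period $L$ is the least common multiple of the orders of the frequencies with $\hat x(\alpha)\ne0$. Write $L=\prod_{p\mid L}r_p$, where $r_p$ is a power of $p$. Then $r_p\le q$. Identify $\mathbb Z_L$ with $\prod_p\mathbb Z_{r_p}$. Call $p$ *active* at $t$ if the treatment at $t$ can be changed by changing only the coordinate $t_p$.

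We first show that $p$ is active on at least a fraction $r_p/q$ of $\mathbb Z_L$. For some $u$, there is a frequency $\beta+\beta'$ with $\hat x_u(\beta+\beta')\ne0$, where $\beta$ has order $r_p$ and the order of $\beta'$ is coprime to $p$. For $t'\in\mathbb Z_{L/r_p}$, put
$$f(t')=\frac1{r_p}\sum_{t_p}x_u(t_p,t')\chi(-\beta t_p).$$
For every frequency $\alpha$ of $\mathbb Z_{L/r_p}$, we have $\hat f(\alpha)=\hat x_u(\beta+\alpha)$, and the order of $\beta+\alpha$ is $r_p$ times that of $\alpha$. Hence $0\ne f\in\mathcal F_{q/r_p}$. If $f(t')\ne0$, then $x_u(\cdot,t')$ is not constant, and $p$ is active at every point $(t_p,t')$. The claim follows from Lemma 1.

(i) Suppose that two primes $p,p'>\sqrt q$ are active at the same $t$, and let $u=u(t)$. No order at most $q$ is divisible by $pp'$. So, with the other coordinates fixed, $x_u$ is a function of $t_p$ plus a function of $t_{p'}$. A suitable change of $t_p$ lowers $x_u$ from 1 to 0, and so does a suitable change of $t_{p'}$. Making both changes gives the value $-1$, which is impossible. The sets on which the primes $p>\sqrt q$ are active are therefore disjoint, and $\sum p/q\le1$.

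(ii) Suppose that $s$ primes are active at $t$. For each of them, choose an alternative value of its coordinate that changes the treatment. Restricting $x_{u(t)}$ to the resulting $2^s$ points gives a Boolean function on $\{0,1\}^s$ that equals 1 at the origin and 0 at all its neighbours. Its degree as a real polynomial is at most $\log_2q$, since a character of order at most $q$ depends on at most $\log_2q$ coordinates.

Nisan and Szegedy (1994) proved that at any point, a Boolean function of degree $d$ changes its value under at most $2d^2$ single coordinate flips. Thus $s\le2(\log_2q)^2$. On the other hand, the average of $s$ over $t$ is at least $S(L)/q$.

(iii) Let $L_q$ be the product, over $p\le\sqrt q$, of the largest power of $p$ not exceeding $q$. There are $O(\sqrt q/\log q)$ factors, so $\log L_q=O(\sqrt q)$. For $p>\sqrt q$ we have $r_p=p$. By (i),
$$L\ \text{ divides }\ L_q\prod_{p\in\mathcal P}p\quad\text{for a set of primes }\mathcal P\text{ with }\sum_{p\in\mathcal P}p\le q.\tag{4}$$
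Hence $L\le L_qG(q)$, and (2) applies. The last assertion of the theorem is proved together with Theorem 3(i). ∎

**Proof of Theorem 2.** A design with zero loss is a $q$-sequence for $q=n/(D+1)$, and $l$ divides its least period. Theorem 1(ii) gives $S(l)\le2q(\log_2q)^2$. For squarefree $l$, Theorem 1(i) gives
$$S(l)\le q+\sum_{p\le\sqrt q}p=q+O(q/\log q).$$
Both lower bounds follow if $q<S(l)$, and both are immediate if $q\ge S(l)$.

For the upper bound, let $w_{\min}=\min_uw_u^*$ and $q=2(v-1)S(l)/w_{\min}$. Let $m$ be the largest power of two not exceeding $q$. It is a multiple of the power of two in $l$. Let $r$ range over the odd prime power factors of $l$, and let $m_r$ be the largest power of two not exceeding $q/r$. Then $m_r\mid m$, and
$$\sigma:=\sum_r\frac1{m_r}\le\frac{2S(l)}q=\frac{w_{\min}}{v-1}.$$
The integer $m/m_r$ is invertible modulo $r$. By the Chinese remainder theorem, for each $u<v$ there are $a_{r,u}\in\{0,\dots,r-1\}$ such that
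$$R_u:=w_u^*-\sum_r\frac{a_{r,u}}{m_rr}\in\frac1m\mathbb Z .$$
We have $0\le w^*_u-\sigma\le R_u\le w_u^*$.

For each pair $(r,u)$, take a class modulo $m_r$. Along it, repeat a word with $a_{r,u}$ copies of $u$ and $r-a_{r,u}$ copies of $v$. In addition, give treatment $u$ exactly $mR_u$ whole classes modulo $m$. All these classes together have density
$$(v-1)\sigma+\sum_{u<v}R_u\le w_{\min}+1-w_v^*\le1 .$$
Their moduli are powers of two, so they can be chosen disjoint, one by one in order of increasing modulus.

Interleaving gives a $q$-sequence with proportions $w^*$ and period $ml\le ql$. Let $n$ be the least multiple of $ml$ exceeding $qD$. Then $n\le q(D+l)$, and the design is resistant by Proposition 2(ii). ∎

The preceding construction spends $v-1$ classes on each prime and leaves much of the time axis to other uses. To reach the bound of Theorem 1(i), each large prime must use a single class, and these classes must cover almost all times. The next lemma makes this possible. For a large integer $q$, put
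$$\rho=(\log q)^{-1/2},\qquad B=\lfloor q^{1/3}\rfloor,\qquad k_0=\lfloor\sqrt q/B\rfloor,\qquad\Lambda=\operatorname{lcm}(1,\dots,k_0).$$
Let $\mathcal P$ be the set of primes with $\sqrt q<p\le(1-2\rho)\sqrt{q\log q}$, and let $P$ be their product. Note that $\Lambda$ is coprime to $P$. The prime number theorem gives
$$\sum_{p\le y}\log p=y+O\Big(\frac y{\log y}\Big),\qquad\sum_{p\le y}p=\Big(1+O\Big(\frac1{\log y}\Big)\Big)\frac{y^2}{2\log y}.$$
Therefore, for large $q$,
$$\log P=\sqrt{q\log q}+O(\sqrt q),\qquad\sum_{p\in\mathcal P}p\le(1-3\rho)q,\qquad|\mathcal P|=O\big(\sqrt{q/\log q}\big).\tag{5}$$
Let $I_p$ be the set of integers in $[(1-\rho)q/(Bp),\,q/(Bp)]$. This interval has length at least $q^{1/6}/\log q$. Thus $|I_p|\ge q^{1/7}$ for large $q$, and $I_p\subseteq\{1,\dots,k_0\}$.

**Lemma 2.** *For large $q$, there are $k_p\in I_p$, $p\in\mathcal P$, and a number $H=\exp(\sqrt{q\log q}+O(\sqrt q))$ with the following property. For every real $\beta$, there are integers $b_p$ with $|b_p|\le\rho^2p-1$ and*
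$$\Big\langle\sum_{p\in\mathcal P}\frac{\Lambda b_p}{k_pp}-\beta\Big\rangle<\frac1H .$$

*Proof.* Let $J_p=\lfloor\rho^2p\rfloor$ and $\phi_p(a)=|\mathcal K_{J_p}(a/p)|^2$ for $a\in\mathbb Z_p$. By Parseval's identity, $\sum_a\phi_p(a)=p/J_p\le2\log q$. Put
$$W=\prod_{p\in\mathcal P}\frac p{J_p},\qquad r=\Big\lceil\frac{7\log(4W)}{\log q}\Big\rceil,\qquad H=\Big\lfloor\frac P{q^{r+1}}\Big\rfloor .$$
By (5), $\log W=O(\sqrt q)$, so $H$ has the stated size. All primes in $\mathcal P$ are smaller than $q$. Hence, after deleting at most $r$ of them, the product of the rest still exceeds $qH$.

*Choice of the $k_p$.* Choose them independently and uniformly from the sets $I_p$, and consider
$$\Sigma=\sum_{h=1}^{qH}\prod_{p\in\mathcal P}\phi_p(h\Lambda/k_p).$$
For $a=(a_p)\in\prod_p\mathbb Z_p$, let $\mathcal E_a$ be the event that some $h\in\{1,\dots,qH\}$ satisfies $h\Lambda\equiv a_pk_p\pmod p$ for all $p\in\mathcal P$. Such an $h$ is unique, so
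$$\mathbb E\,\Sigma=\sum_a\Pr(\mathcal E_a)\prod_p\phi_p(a_p).$$

If $a$ has fewer than $r$ non-zero coordinates, then $\mathcal E_a$ is impossible, because $h$ would have a divisor exceeding $qH$. Otherwise, select $r$ primes with $a_p\ne0$, and condition on $k_p$ for all the other primes. Their congruences leave at most one candidate for $h$. For each selected prime, this candidate allows at most one $k_p\in I_p$, since $k_0<p$. Hence $\Pr(\mathcal E_a)\le q^{-r/7}\le1/(4W)$, and $\mathbb E\,\Sigma\le1/4$. Fix the $k_p$ so that $\Sigma\le1/4$.

*Choice of the $b_p$.* Let the $b_p$ be independent, each distributed as the difference of two independent uniform elements of $\{0,\dots,J_p-1\}$. Put $X=\sum_p\Lambda b_p/(k_pp)$. Then $\mathbb E\,\chi(hX)=\prod_p\phi_p(h\Lambda/k_p)$.

Expand $T(\alpha)=|\mathcal K_H(\alpha)|^{2q}$ as $\sum_{|h|\le qH}t_h\chi(h\alpha)$. Since $T\ge0$, we have $|t_h|\le t_0$. Since $T(0)=1$, it follows that $t_0\ge1/(2qH+1)$. Thus, for large $q$,
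$$\mathbb E\,T(X-\beta)\ge t_0(1-2\Sigma)\ge\frac1{4qH+2}>4^{-q}.$$
By (1), $T(\alpha)\le4^{-q}$ whenever $\langle\alpha\rangle\ge1/H$. So $\langle X-\beta\rangle<1/H$ for some outcome. ∎

**Proof of Theorem 3.** (i) Take $k_p$ and $H$ from Lemma 2. By (5),
$$\sigma:=\sum_{p\in\mathcal P}\frac1{k_p}\le\frac{1-3\rho}{1-\rho}B\le(1-2\rho)B.\tag{6}$$
For each $u<v$, apply the lemma with $\beta=\Lambda\big(Bw_u^*-\sum_p\lfloor pw_u^*\rfloor/(k_pp)\big)$, and put
$$a_{p,u}=\lfloor pw_u^*\rfloor+b_p,\qquad s_u=\sum_p\frac{a_{p,u}}{k_pp}.$$
Then $|a_{p,u}/p-w^*_u|\le\rho^2$, and there is $R_u\in\Lambda^{-1}\mathbb Z$ with
$$|Bw_u^*-s_u-R_u|<1/H.\tag{7}$$
In particular, for large $q$ we have $a_{p,u}>0$ and $\sum_{u<v}a_{p,u}<p$. Moreover,
$$R_u=w_u^*(B-\sigma)+O(\rho^2B).$$

The numbers $1/k$, $k\le k_0$, generate the group $\Lambda^{-1}\mathbb Z$. So we can write $R_u=m_u+\sum_{k=1}^{k_0}c_{k,u}/k$ with integers $m_u$ and $0\le c_{k,u}<k$. Here $R_u-k_0\le m_u\le R_u$. Since $k_0=O(\rho^2B)$, inequality (6) gives $m_u\ge0$ for large $q$.

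Call the $B$ residue classes modulo $B$ *tracks*, and allocate them as follows.

1. Each $p\in\mathcal P$ receives one class modulo $Bk_p$. Along it, we repeat a word of length $p$ with $a_{p,u}$ copies of each $u<v$, completed by copies of $v$. A track splits into $k$ classes modulo $Bk$. By grouping the primes with equal $k_p$, we therefore use at most $\sigma+k_0$ tracks.
2. For each $u<v$ and $k\le k_0$, one further track carries a repeated word with $c_{k,u}$ copies of $u$ and $k-c_{k,u}$ copies of $v$.
3. Each $u<v$ receives $m_u$ further whole tracks.

By (6), for large $q$ the number of tracks required is at most
$$\sigma+k_0+\sum_{u<v}(k_0+R_u)=B-w_v^*(B-\sigma)+O(\rho^2B)\le B .$$
Since $Bk_pp\le q$ and $Bk_0\le q$, interleaving gives a $q$-sequence. Its proportions are $w_u=(s_u+R_u)/B$ for $u<v$. By (7), $\|w-w^*\|=O(1/H)$. Propositions 1 and 2 now give $\ell_{\rm res}(q)=O(H^{-2})$, which proves (i).

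Along the class of a prime $p\in\mathcal P$, this sequence is non-constant and has period $p$. Every period of the whole sequence is also a period of that subsequence, and so it is divisible by $p$. Hence the least period is at least $P$, which completes the proof of Theorem 1.

(ii) Let $\Gamma_q$ be the set of fractions in $[0,1]$ whose denominator divides one of the numbers $L_q\prod p$ in (4). It contains every proportion of every resistant design of cost at most $q$. The number of admissible sets of primes in (4) is at most the number of partitions of $q$, which is $e^{O(\sqrt q)}$. By (2),
$$|\Gamma_q|\le\exp\big(\sqrt{q\log q}+O(\sqrt q)\big).$$
The points within distance $1/(q^2|\Gamma_q|)$ of $\Gamma_q$ form a set of measure at most $2/q^2$. Let $\mathcal N$ consist of the points lying in infinitely many of these sets. It is null by the Borel–Cantelli lemma. If $w^*_u\notin\mathcal N$, then Proposition 1 gives $\ell_{\rm res}(q)\ge cq^{-4}|\Gamma_q|^{-2}$ for all large $q$. Together with (i), this proves (ii).

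(iii) A resistant design with least period $L$ has $|w_u-w_u^*|\ge cL^{-\kappa}$. Apply Theorem 1(iii) and Proposition 1. ∎

**Proof of Theorem 4(i).** The filter and the recursion below are those of Güntürk (2003). We include the estimates for completeness.

Fix an integer $B>1/\min_uw_u^*$. Divide $[0,1]$ into consecutive intervals of lengths $w_1^*,\dots,w_v^*$, and also into $B$ equal cells. Each cell overlaps at most two of the intervals. Hence $w^*$ is the average of $B$ probability vectors, each supported on at most two treatments. Let $\mu(t)$ run through these vectors with period $B$. Choose $\gamma_0\in(0,1/2]$ not exceeding any positive coordinate of these vectors, and an integer $\sigma\ge1$ with $e^{6/\sigma}\le1+2\gamma_0$.

For an integer $r\ge1$ and $0\le j<r$, put
$$n_j=1+\sigma j^2,\qquad d_j=\prod_{0\le i<r,\ i\ne j}\frac{n_i}{n_i-n_j}.$$
By Lagrange interpolation, $\sum_jd_jf(n_j)=f(0)$ for all polynomials $f$ of degree less than $r$. We have $\prod_{i\ge1}(1+1/(\sigma i^2))\le e^{2/\sigma}$ and, for $j\ge1$,
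$$\prod_{1\le i<r,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2((r-1)!)^2}{(r-1-j)!\,(r-1+j)!}\le2 .$$
Thus $|d_0|\le e^{2/\sigma}$ and $|d_j|\le2e^{2/\sigma}/(\sigma j^2)$ for $j\ge1$. It follows that $\sum_j|d_j|\le e^{6/\sigma}\le1+2\gamma_0\le2$.

For $\gamma\in[\gamma_0,1-\gamma_0]$, set $y(k)=0$ for $k\le0$. For $k\ge1$, choose $b(k)\in\{0,1\}$ to minimize the modulus of
$$y(k)=\gamma+\sum_jd_jy(k-n_j)-b(k).$$
If all earlier values satisfy $|y|\le1/2$, then $\gamma+\sum_jd_jy(k-n_j)\in[-1/2,3/2]$. So $|y(k)|\le1/2$ for all $k$.

Along each class modulo $B$ on which $\mu$ has two positive coordinates $\gamma$ and $1-\gamma$, use $b(k)$ to choose between the two treatments. On the other classes, use the single treatment given by $\mu$. We obtain a design and a vector sequence $s(t)$, zero for $t\le0$ and with coordinates bounded by $1/2$, such that
$$\mu(t)-x(t)=s(t)-\sum_jd_js(t-Bn_j),\qquad1\le t\le n.\tag{8}$$

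Now replace $\mu$ and $s$ by the $n$-periodic extensions of their values on $\{1,\dots,n\}$. Then (8) fails at $O(r^2)$ times in each period, by bounded amounts. Write $\|f\|_{\mathcal A}^2=\sum_{\alpha\in\mathcal A}\|\hat f(\alpha)\|^2$. This is at most the mean of $\|f\|^2$, and $\Delta(\xi)=\|x-w^*\|_{\mathcal A}^2$.

Let $c_1=1/(2\pi e^2B\sigma)$ and $r=\lfloor\min\{c_1n/D,\log n\}\rfloor$. If $r=0$, the asserted bound is trivial. Otherwise, Taylor's formula and the interpolation identity give, for $\alpha\in\mathcal A$,
$$\Big|1-\sum_jd_j\chi(-Bn_j\alpha)\Big|\le\frac{2(2\pi B\sigma r^2D/n)^r}{r!}\le2e^{-r}.$$
Therefore $\|\mu-x\|^2_{\mathcal A}=O(e^{-2r}+r^2/n)$.

The moving average of $\mu-w^*$ over $B$ consecutive times vanishes except at fewer than $B$ times in each period. Also, $|\mathcal K_B(\alpha)|\ge1-\pi BD/n\ge1/2$ on $\mathcal A$. Hence $\|\mu-w^*\|_{\mathcal A}^2=O(1/n)$. The bound on $\ell(\xi)$ follows from Proposition 1. For the bound on $\ell_{\rm all}(q)$, take $n=q(D+1)$ and let $D\to\infty$. ∎

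For part (ii), we use the absolute logarithmic Weil height $h$. It satisfies $h(\lambda^j)=jh(\lambda)$ and $h(\lambda/\lambda')\le h(\lambda)+h(\lambda')$. The height of a non-zero algebraic integer is at most the logarithm of the largest modulus of its conjugates.

We need the following weak form of the theorem of Dobrowolski (1979): for large $m$, a non-zero algebraic number of degree at most $m$ and height less than $m^{-2}$ is a root of unity. The passage from cyclotomic factors to a period in the next lemma is standard, cf. Kolountzakis (2003).

**Lemma 3.** *Let $m$ be sufficiently large and $R=\lceil\exp(2\sqrt{m\log m})\rceil$. Let $z$ be a sequence of zeros and ones, and put $Z_t=(z(t),\dots,z(t+m-1))^T$. If $Z_0,\dots,Z_{R-1}$ do not span $\mathbb R^m$, then two of them are equal.*

*Proof.* Take a non-zero rational vector orthogonal to all these vectors, and delete its initial and final zeros. We get a relation $\sum_{j=0}^rf_jz(t_0+t+j)=0$ for $0\le t<R$, where $f_0f_r\ne0$ and $0\le t_0,r<m$. If $r=0$, then $Z_{t_0}=Z_{t_0+1}=0$.

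Otherwise, the vectors $X_t=(z(t_0+t),\dots,z(t_0+t+r-1))^T$ satisfy $X_t=F^tX_0$ for $0\le t\le R$, where $F$ is an invertible rational companion matrix. If $X_0=0$, then again $Z_{t_0}=Z_{t_0+1}=0$. So let $s\ge1$ be maximal such that $X_0,\dots,X_{s-1}$ are linearly independent. Their span is invariant under $F$. Let $U$ be the rational matrix of the restriction of $F$ in this basis.

Put $j=R-m$. The columns of $U^j$ are the coordinates of the zero-one vectors $X_j,\dots,X_{j+s-1}$ in a basis of zero-one vectors. By Cramer's rule, there is a positive integer $d\le m^m$ such that $dU^j$ has integer entries of modulus at most $m^m$. If $\lambda$ is an eigenvalue of $U$, then $d\lambda^j$ is a non-zero algebraic integer whose conjugates have modulus at most $m^{m+1}$. Thus
$$h(\lambda)\le\frac{(2m+1)\log m}{R-m}<m^{-2},$$
and $\lambda$ is a root of unity.

Let $L$ be the least common multiple of the distinct orders $l_1,l_2,\dots$ of the eigenvalues. With Euler's function $\varphi$, we have $\sum_i\varphi(l_i)\le m$. Every prime power $k\ne2$ satisfies $\varphi(k)\ge\max\{2,k/2\}$, and a product of numbers not less than 2 is at least their sum. Hence $S(L)\le2m+2$. By (2), $\log L\le(\sqrt2+o(1))\sqrt{m\log m}$, so $m+2mL<R$ for large $m$.

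The matrix $U^L$ is unipotent. Therefore, for fixed $0\le t<m$, the values $z(t_0+t+iL)$, $i=0,\dots,2m$, are those of a polynomial in $i$ of degree less than $m$. This polynomial takes one of the values 0 and 1 more than $m$ times, so it is constant. Hence $Z_{t_0}=Z_{t_0+L}$. ∎

**Proof of Theorem 4(ii).** Since $\ell_{\rm all}$ is non-increasing, we may assume that $q$ is large. Let $\gamma=w_u^*$ have type $\kappa$. Consider a design of cost at most $q$, and put $z=x_u$. Let
$$b=\lceil Aq\log q\rceil,\qquad m=4qb,$$
where the constant $A\ge70$ is chosen below, and define $R$ and $Z_t$ as in Lemma 3. For large $q$ we have $m\le q^3$, so $\log R\le2b\sqrt{12/A}+1$. Choose $A$, depending only on $\kappa$, so that $R\le2^{b/4}$ and $R^\kappa\le2^{b/4}$ for large $q$.

By Proposition 1, it suffices to prove that $\Delta(\xi)>4^{-b}$. Assume the contrary. We will find a rational number that is too close to $\gamma$.

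*Step 1: approximate linear relations.* For $i=0,\dots,b$, put $\alpha_i=i/(2qb)$ and
$$T_i(\alpha)=\mathcal K_{2qb}(\alpha-\alpha_i)\,\mathcal K_{2q}(\alpha-\alpha_i)^b=\sum_{j=0}^{m-1}f_{ij}\chi(j\alpha).$$
Let $f_i=(f_{ij})_j\in\mathbb C^m$. We have $|T_i|\le1$ and $T_i(\alpha_k)=\delta_{ik}$, the Kronecker delta, for $0\le k\le b$. In particular, $f_i^T1_m=\delta_{i0}$. Hence
$$f_i^TZ_t-\gamma\delta_{i0}=\sum_\alpha T_i(\alpha)\,\widehat{(z-\gamma)}(\alpha)\,\chi(\alpha t).$$

A frequency $\alpha\in n^{-1}\mathbb Z/\mathbb Z$ outside $\mathcal A$ has $\langle\alpha\rangle\ge(D+1)/n\ge1/q$. Then $\langle\alpha-\alpha_i\rangle\ge1/(2q)$, and (1) gives $|T_i(\alpha)|\le2^{-b}$. By Parseval's identity, the mean over $t$ of $|f_i^TZ_t-\gamma\delta_{i0}|^2$ is at most $\Delta(\xi)+4^{-b}\le2\cdot4^{-b}$.

Sum these squares over $i$ and over $R$ consecutive integers $t$, and average over the starting point. For some starting point, which we take as 0, the sum is at most $2R(b+1)4^{-b}\le2^{-b}$. Thus
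$$|f_i^TZ_t-\gamma\delta_{i0}|\le2^{-b/2}\qquad(0\le i\le b,\ \ 0\le t<R).\tag{9}$$
This does not require $R\le n$, because $z$ is periodic.

*Step 2: an exact linear relation.* As in the classical rationality criteria for power series, we show that certain integer determinants are smaller than one. Let $X$ be an $m\times m$ matrix with rows taken from $Z_0^T,\dots,Z_{R-1}^T$, and let $f=\sum_{i=1}^b\lambda_if_i$. The trigonometric polynomial with coefficient vector $f$ takes the value $\lambda_i$ at $\alpha_i$. So $|\lambda_i|\le\sqrt m\,\|f\|$, and $f_1,\dots,f_b$ are linearly independent. By (9),
$$\|Xf\|\le m^22^{-b/2}\|f\|.$$
Hence at least $b$ singular values of $X$ are at most $m^22^{-b/2}$, while all of them are at most $m$. Consequently,
$$|\det X|\le m^{2m}2^{-b^2/2}\le\exp\big(24qb\log q-\tfrac12b^2\log2\big)<1,$$
because $A\log2>48$. The determinant is an integer, so it is zero. Therefore $Z_0,\dots,Z_{R-1}$ do not span $\mathbb R^m$.

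*Step 3: a rational approximation.* By Lemma 3, $Z_t=Z_{t+L}$ for some $0\le t<t+L<R$. Consecutive coordinates of $Z_t+\dots+Z_{t+L-1}$ differ by $z(t+L+j)-z(t+j)=0$. So this sum equals $a1_m$ for an integer $a$. Averaging (9) with $i=0$ over these $L$ times gives $|a/L-\gamma|\le2^{-b/2}$. On the other hand,
$$|a/L-\gamma|\ge cR^{-\kappa}\ge c\,2^{-b/4}.$$
For large $q$, this is a contradiction. ∎
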